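\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\bar B}

\title{Cubic loss of convexity of reachable sets:\\
compactly supported Hamiltonian systems\\ and pendulum oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R(t)$ be the supremum of the radii $r$ such that the set of states
reachable at time $t$ from any ball of radius $r$ is convex. Known
estimates bound $R(t)$ from below. We bound it from above for Hamiltonian
systems on $\R^{2n}$ with compact support: $R(t)=O(t^{-3})$ for every
nonzero autonomous $C^2$ Hamiltonian, and for every smooth time-periodic one
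whose period map is not the identity. In the autonomous case the bound is
explicit and independent of the dimension. Its constant is best possible
if the Hamiltonian is even in the momenta, or if convexity is required in
both directions of time. Without the Hamiltonian structure, or without
compact support, the decay can be as slow as $t^{-1-\varepsilon}$. For the
pendulum with damping $\gamma$, on an energy sublevel set inside the
potential well, we show that the radius is of exact order
$(\gamma+1/t)^3$, uniformly for $t\geq1$ and for $\gamma$ in any compact
range below critical damping.
\end{abstract}

\section{Introduction}
A convex reachable set can be enclosed in supporting half-spaces that are
computed from single trajectories and the adjoint equation. Methods for
polyhedral approximation and for the construction of finite state models
rest on this fact \cite{R07,R11,WR14}. Their cost depends on how large the
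sets of initial states may be chosen. For a differential equation
$\dot x=f(t,x)$, let $\varphi(t,x)$ be the state at time $t$ of the solution
that starts from $x$ at time $0$, and set
\[
R(t)=\sup\{r>0 : \varphi(t,B)\text{ is convex for every closed ball $B$
of radius $r$}\}.
\]
We ask how slowly $R(t)$ can decay.

Sufficiently small balls have convex images under a diffeomorphism with
Lipschitz-continuous derivative, as shown by Zampieri and Gorni \cite{ZG94}
and Polyak \cite{P01}. This principle has been extended to certain Banach
spaces \cite{BBPP12,U13} and to strong convexity \cite{I20}. Rei\ss ig
\cite{R07} has given a criterion for the convexity of reachable sets and
derived from it the estimate
\begin{equation}\label{e:R}
R(t)\geq\frac{M_1}{M_2\,(e^{M_1t}-1)}\qquad(t>0).
\end{equation}
Here $M_2$ is a Lipschitz constant of the Jacobian of $f$, and $M_1$ is an
upper bound on $2\mu_+-\mu_-$, where $\mu_\pm$ are the extreme eigenvalues
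of the symmetric part of the Jacobian. Versions for strongly convex sets are
found in \cite{R11,WR14}. The estimate \eqref{e:R} is sharp in the worst
case: given a time and a larger radius, a system for which convexity fails
is constructed in \cite[Sec.~4]{R07}. That leaves open how far \eqref{e:R}
can be improved for a given system. The question is already present in
\cite[Sec.~5]{R07}, where the estimate is improved for the damped pendulum
on a bounded time interval.

We show that there is a limit to such improvements which applies to every
member of a large class of systems. Suppose $f$ is the Hamiltonian vector
field of a function $H\neq0$ of class $C^2$ on $\R^{2n}$ that vanishes
outside a ball of radius $\rho$. Then, for all $t>0$,
\begin{equation}\label{e:main}
R(t)\leq\Bigl(\frac38\Bigr)^3\frac{\rho^7}{(t\max|H|)^3},\qquad
\min\{R(t),R(-t)\}\leq\Bigl(\frac3{14}\Bigr)^3\frac{\rho^7}{(t\max|H|)^3}.
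\end{equation}
In every dimension, the order $t^{-3}$ is attained and the constant
$(3/14)^3$ is best possible. The bound $R(t)=O(t^{-3})$ also holds for
smooth time-periodic Hamiltonians with compact support, unless the period
map is the identity. No twist, hyperbolicity or genericity assumption is
made. In the plane, convex initial sets of another fixed shape do not
improve the order. The method also applies to some systems without compact
support. In particular, we determine the radius for the pendulum of
\cite{R07} up to a constant factor, for initial states inside the potential
well and subcritical damping.

The proofs bound the symplectic action of a map by the cube root of the
reciprocal of its radius of convexity. The idea of converting linear growth
of the action into distortion of iterates is due to Polterovich \cite{Po02},
who obtained lower bounds for the first derivative; see Frauenfelder and
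Schlenk \cite{FS07} for maps with compact support. Linear growth of the
first derivative does not by itself yield the exponent $3$, as
Example~\ref{ex:first} shows. We use a maximum principle instead. The
expression that appears in it is, up to normalization, the characteristic
curvature of a level set \cite{MM10}, and the comparison function
$\|y\|^{4/3}$ is familiar from circles shrinking under the affine curvature
flow \cite{ST94}. In the periodic case we also need a theorem of Viterbo
\cite{V92}. We know of no earlier upper bound on $R(t)$ of the kind
\eqref{e:main}.

Section~\ref{s:prelim} fixes notation and collects known facts. In
section~\ref{s:maps} we prove the inequalities between action and convexity
for symplectic maps, which need only be of class $C^1$.
Section~\ref{s:reach} contains the results on reachable sets, the proof of
sharpness, and examples concerning the hypotheses. The pendulum is treated
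in section~\ref{s:appl}.

\section{Preliminaries}\label{s:prelim}
We use the Euclidean inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. The
closed ball of radius $r$ about $x$ is $\cB(x,r)$, the transpose of $A$ is
$A^*$, and $Bh^2=B(h,h)$ for bilinear $B$. Derivatives are written $F'$ and
$F''$, $D_i$ is the partial derivative with respect to the $i$th argument,
and $\nabla$ is the gradient with respect to the state.

Let $F$ be a diffeomorphism of $\R^d$ and $D\subseteq\R^d$. A radius $r>0$
is \emph{admissible} if $F(B)$ is convex for every closed ball $B$ of radius
$r$ that meets $D$. The supremum of the admissible radii is denoted
$R(F,D)$, with $\sup\emptyset=0$. For a differential equation we set
$R(t,D)=R(\varphi(t,\cdot),D)$, so that $R(t)=R(t,\R^d)\leq R(t,D)$. All our
lower bounds on these quantities come from the following criterion.

\begin{proposition}[{\cite[Sec.~3]{R07}}]\label{p:crit}
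Let $F$ be a $C^2$-diffeomorphism of $\R^d$ and $B=\cB(x_0,r)$. Then $F(B)$
is convex if and only if $\ip{x-x_0}{F'(x)^{-1}F''(x)h^2}\leq1$ for all
$x\in\partial B$ and all unit vectors $h\perp x-x_0$. In particular, $F(B)$
is convex if $r\|F'(x)^{-1}F''(x)\|\leq1$ on $\partial B$.
\end{proposition}

On $\R^{2n}=\R^n\times\R^n$ define $J(q,p)=(p,-q)$ and $K(q,p)=(q,-p)$. A
$C^1$-diffeomorphism $F$ of $\R^{2n}$ is \emph{symplectic} if every
$A=F'(x)$ satisfies $A^*JA=J$, or equivalently, $AJA^*=J$. An \emph{action}
of $F$ is a $C^1$-function $S\colon\R^{2n}\to\R$ with
\begin{equation}\label{e:action}
\nabla S(x)=\tfrac12\bigl(F'(x)^*JF(x)-Jx\bigr).
\end{equation}
By the chain rule and $KJK=-J$, the maps $F^{-1}$ and $KFK$ are then
symplectic, with actions $-S\circ F^{-1}$ and $-S\circ K$. The \emph{excess}
of $S$ on a nonempty compact set $D$ is
\[
\Delta=\max\Bigl\{\max_DS-\max_{\partial D}S,\ \min_{\partial D}S-\min_DS\Bigr\}.
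\]

We consider Hamiltonian systems with linear damping,
\begin{equation}\label{e:ode}
\dot x=J\nabla H(t,x)-\gamma x,\qquad\gamma\geq0.
\end{equation}
We always assume that $H\colon\R\times\R^{2n}\to\R$, $D_2H$ and $D_2^2H$ are
continuous and that all solutions exist on $\R$. Define
\begin{equation}\label{e:S}
L(t,x)=\tfrac12\ip x{\nabla H(t,x)}-H(t,x),\qquad
S_t(x)=\int_0^te^{2\gamma\tau}L(\tau,\varphi(\tau,x))\,d\tau .
\end{equation}
The next fact is classical.

\begin{proposition}\label{p:action}
The map $e^{\gamma t}\varphi(t,\cdot)$ is symplectic, and $S_t$ is an action
of it.
\end{proposition}
\begin{proof}
The substitution $z=e^{\gamma t}x$ turns \eqref{e:ode} into the undamped
system with Hamiltonian $e^{2\gamma t}H(t,e^{-\gamma t}z)$, so we may assume
$\gamma=0$. If $u$ and $w$ solve the variational equation along
$\varphi(\cdot,x)$, then $\ip{Ju}w$ is constant, and
\[
\tfrac{d}{dt}\,\tfrac12\ip{J\varphi}w
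=-\tfrac12\ip{\nabla H}w+\tfrac12D_2^2H(\varphi,w)=\ip{\nabla L}w .
\]
Integration gives \eqref{e:action}.
\end{proof}

The only deep result we use is Viterbo's, and it is needed for
Theorem~\ref{t:ode}(iii) and its planar variant alone.

\begin{proposition}[{\cite[Sec.~4]{V92}; see also \cite[Th.~1]{FS07}}]\label{p:V}
Let $\gamma=0$, and let $H$ be of class $C^\infty$, be $T$-periodic in $t$,
and vanish for $x$ outside a compact set. If $\varphi(T,\cdot)$ is not the
identity, then it has a fixed point $x$ with $S_T(x)\neq0$.
\end{proposition}

\section{Convexity of images under symplectic diffeomorphisms}\label{s:maps}
Throughout this section, $F$ is a symplectic $C^1$-diffeomorphism of
$\R^{2n}$ with action $S$. We compare $S$ with the functions
\begin{equation}\label{e:g}
g(y)=\tfrac34a\|y\|^{4/3}+\tfrac37b\|y\|^{7/3},\qquad a>0,\ b\geq0 .
\end{equation}
A closed set $\Omega$ is said to have an \emph{inner ball of radius $r$ at
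$x$ in direction $\xi\neq0$} if $x\in\partial\Omega$ and $\Omega$ contains
all points of $\cB(x+r\xi/\|\xi\|,r)$ that are sufficiently close to $x$.

The following lemma is the key step. At a maximum of $S+g\circ F$ with steep
$g$, the first order condition forces $F'$ to stretch a known vector. The
second order condition then shows that the image of a ball tangent to that
vector bends the wrong way unless the ball is small.

\begin{lemma}\label{l:key}
Let $g$ be given by \eqref{e:g}, let $Q\colon\R^{2n}\to\R$ be of class
$C^2$, and assume that $\Phi=S+g\circ F-Q$ has a local maximum at $x$. Then
$\xi=\frac12Jx+\nabla Q(x)$ is nonzero. If a closed set $\Omega$ has an
inner ball of radius $r$ at $x$ in direction $\xi$ and $F(\Omega)$ is
convex, then
\begin{equation}\label{e:key}
\bigl(a+b\|F(x)\|\bigr)^3\leq\frac{\|\xi\|^3}r+Q''(x)(J\xi)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set $y=F(x)$, $A=F'(x)$ and $\eta=\frac12Jy+\nabla g(y)$. The function $g$
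is of class $C^1$, and $\nabla\Phi(x)=0$ reads $\xi=A^*\eta$. As $AJA^*=J$,
\begin{equation}\label{e:stretch}
AJ\xi=J\eta .
\end{equation}
Integrate \eqref{e:action} along the segment from $x$ to $x+h$. Since
$\ip{Jh}h=0$,
\begin{align*}
S(x+h)-S(x)={}&\tfrac12\ip{Jy}{F(x+h)-y}-\tfrac12\ip{Jx}h\\
&+\tfrac12\int_0^1\ip{J(F(x+sh)-y)}{F'(x+sh)h}\,ds .
\end{align*}
The integrand equals $s\ip{JAh}{Ah}+o(\|h\|^2)$ uniformly in $s$, so the
integral is $o(\|h\|^2)$.

If $y=0$, then $\eta=\xi=0$ and $\Phi(x+h)-\Phi(x)=g(F(x+h))+O(\|h\|^2)$.
This is positive for small $h\neq0$, because $a>0$ and $A$ is invertible.
Hence $y\neq0$. Thus $g$ is smooth near $y$, and
\begin{multline}\label{e:exp}
\Phi(x+h)-\Phi(x)=\ip\eta{F(x+h)-y}-\ip\xi h\\
+\tfrac12g''(y)(Ah)^2-\tfrac12Q''(x)h^2+o(\|h\|^2).
\end{multline}
With $\beta=(a+b\|y\|)\|y\|^{-2/3}$ we have $\nabla g(y)=\beta y$ and
$J\eta=\beta Jy-\frac12y$. In particular, $\eta\neq0$ and $\xi\neq0$. The
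Hessian of $g$ at $y$ has the eigenvector $y$ with a positive eigenvalue and
acts on $y^\perp$ as multiplication by $\beta$. Therefore,
\begin{equation}\label{e:hess}
g''(y)(J\eta)^2\geq\beta^3\|y\|^2=(a+b\|y\|)^3 .
\end{equation}

As $y$ is a boundary point of the convex set $F(\Omega)$, there is
$\nu\neq0$ with $\ip\nu{F(z)-y}\geq0$ for all $z\in\Omega$. If $\ip\xi u>0$,
then $x+su\in\Omega$ for small $s>0$, and so $\ip{A^*\nu}u\geq0$. It follows
that $A^*\nu$ is a positive multiple of $\xi$, that is, $\nu$ is a positive
multiple of $\eta$.

Now let $x+h$ lie on the boundary of the inner ball, with $h$ small. Then
the first term on the right of \eqref{e:exp} is nonnegative, and
$\ip\xi h=\|\xi\|\|h\|^2/(2r)$. Since $x$ is a local maximum,
\[
g''(y)(Ah)^2\leq\|\xi\|\|h\|^2/r+Q''(x)h^2+o(\|h\|^2).
\]
Because $J\xi\perp\xi$, we may let $h\to0$ such that
$h/\|h\|\to J\xi/\|\xi\|$. Then \eqref{e:stretch} and \eqref{e:hess} give
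\eqref{e:key}.
\end{proof}

\begin{theorem}\label{t:map}
Let $D\subseteq\cB(0,\rho)$ be compact, let $F(D)\subseteq\cB(0,\sigma)$,
and assume that the excess $\Delta$ of $S$ on $D$ is positive. Then
\begin{equation}\label{e:one}
R(F,D)\leq\Bigl(\frac38\Bigr)^3\frac{\rho^3\sigma^4}{\Delta^3}.
\end{equation}
If $\sigma=\rho$, then also
\begin{equation}\label{e:two}
\min\bigl\{R(F,D),R(F^{-1},F(D))\bigr\}
\leq\Bigl(\frac3{14}\Bigr)^3\frac{\rho^7}{\Delta^3}.
\end{equation}
\end{theorem}

\begin{proof}
Replacing $F$, $S$ and $D$ by $KFK$, $-S\circ K$ and $KD$ if necessary, we
may assume $\Delta=\max_DS-\max_{\partial D}S$. If $S+g\circ F$ has a local
maximum at $x\in D$ and $r$ is admissible, then Lemma~\ref{l:key} with $Q=0$
and $\Omega=\cB(x+r\xi/\|\xi\|,r)$ yields
\begin{equation}\label{e:ball}
8r\,\bigl(a+b\|F(x)\|\bigr)^3\leq\|x\|^3 .
\end{equation}

Choose $b=0$ and $0<a<\frac43\Delta\sigma^{-4/3}$. Then $0\leq g<\Delta$ on
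$F(D)$, so the maximum of $S+g\circ F$ over $D$ is attained at an interior
point. By \eqref{e:ball}, $R(F,D)\leq\rho^3/(8a^3)$. Letting $a$ tend to its
upper bound proves \eqref{e:one}.

For \eqref{e:two}, choose $0<b<\frac73\Delta\rho^{-7/3}$, and then $a>0$ so
small that $g<\Delta$ on $\cB(0,\rho)$. The maximum of
$S+\max\{g,g\circ F\}$ over $D$ is attained at an interior point $x$. If
$\|x\|\leq\|F(x)\|$, then $x$ is a local maximum of $S+g\circ F$, and
\eqref{e:ball} gives $R(F,D)\leq1/(8b^3)$.

If $\|x\|>\|F(x)\|$, then $x$ is a local maximum of $S+g$. The symplectic
map $G=KF^{-1}K$ has the action $\tilde S=S\circ F^{-1}\circ K$, and
$\tilde S+g\circ G=(S+g)\circ F^{-1}\circ K$ has a local maximum at
$z=KF(x)$. Moreover, $\|z\|<\|G(z)\|$. So \eqref{e:ball}, applied to $G$,
gives $R(F^{-1},F(D))=R(G,KF(D))\leq1/(8b^3)$.

In both cases the left hand side of \eqref{e:two} is at most $1/(8b^3)$. Let
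$b$ tend to its upper bound.
\end{proof}

One might hope to do better with elongated sets in place of balls. In the
plane, this is not possible. The function $Q$ in Lemma~\ref{l:key} allows us
to prescribe the normal direction in which convexity fails.

\begin{theorem}\label{t:shape}
Let $n=1$, let $D$, $\rho$, $\sigma$ and $\Delta$ be as in
Theorem~\ref{t:map}, and assume $\Delta>3\rho^2$. Let $\Omega\subseteq\R^2$
be compact and convex with nonempty interior. If every translate of $\Omega$
that meets $D$ has a convex image under $F$, then
\[
\operatorname{diam}\Omega\leq\frac{27\rho^3\sigma^4}{(\Delta-3\rho^2)^3}.
\]
\end{theorem}

\begin{proof}
As before, assume $\Delta=\max_DS-\max_{\partial D}S$. Set
$d=\operatorname{diam}\Omega$.

We first show that $\Omega$ has an inner ball of radius $d/8$ at some point.
For this purpose only, take Cartesian coordinates in which
$(\pm d/2,0)\in\Omega$. The upper boundary of $\Omega$ is the graph of a
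continuous concave function $k$ on $[-d/2,d/2]$ with $k(\pm d/2)=0$ and
$k(0)<d$. Hence $k(u)-(d-4u^2/d)$ attains its minimum at an interior point
$u_0$. So a parabola of curvature at most $8/d$ touches the graph from below
at $u_0$, and so does a disc of radius $d/8$. Since $\Omega$ has interior
points, its lower boundary stays away from $(u_0,k(u_0))$. Thus the disc is
an inner ball. Let the unit vector $\nu$ be its direction.

In the original coordinates, define
\[
Q(x)=\tfrac12\ip\nu x\ip\nu{Jx}+\rho\ip\nu x .
\]
From $Jx=\ip\nu{Jx}\nu+\ip\nu xJ\nu$ we obtain
\[
\tfrac12Jx+\nabla Q(x)=\bigl(\rho+\ip\nu{Jx}\bigr)\nu,\qquad Q''(x)(J\nu)^2=0 .
\]
Take $b=0$ and $a=\frac43(\Delta-3\rho^2)\sigma^{-4/3}$. On $D$ we have
$|Q|\leq\frac54\rho^2$ and $0\leq g\circ F\leq\Delta-3\rho^2$. Therefore the
maximum of $S+g\circ F-Q$ over $D$ is attained at an interior point $x$. The
vector $\xi$ of Lemma~\ref{l:key} is nonzero, so it is a positive multiple
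of $\nu$, and $\|\xi\|\leq2\rho$. A suitable translate of $\Omega$ has an
inner ball of radius $d/8$ at $x$ in direction $\xi$. Now \eqref{e:key}
gives $d\leq64\rho^3/a^3$, which is the claim.
\end{proof}

The action cannot be replaced by the size of the first derivative in these
estimates.

\begin{example}\label{ex:first}
Let $F\neq\mathrm{id}$ be a smooth symplectic diffeomorphism of $\R^2$ that
is the identity outside the unit disc. The upper right entry of $F'$ does
not vanish identically. Otherwise the first component of $F(x)$ would be
$x_1$, and $\det F'=1$ would give $F=\mathrm{id}$. For $k\geq1$ set
$\Lambda=\operatorname{diag}(1,k)$ and $G_k=\Lambda^{-1}F\Lambda$. These
maps are symplectic and equal the identity outside the unit disc, and
$\max\|G_k'\|\geq ck$ for some $c>0$. However,
$\|(G_k')^{-1}G_k''\|=O(k^2)$. So by Proposition~\ref{p:crit}, radii of
order $k^{-2}$ are admissible.
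\end{example}

\section{Loss of convexity of reachable sets}\label{s:reach}
A dilation does not affect convexity. By Proposition~\ref{p:action}, the
results of section~\ref{s:maps} therefore apply to the reachable sets of
\eqref{e:ode}, and it remains to estimate the excess of $S_t$. In parts (i)
and (ii) of our main result, the bounds are read off from $H$ without
solving the equation.

\begin{theorem}\label{t:ode}
Let $\gamma=0$, and let $H(t,x)=0$ whenever $\|x\|\geq\rho$.
\begin{enumerate}
\item[(i)] If $H$ is independent of $t$ and $H\neq0$, then \eqref{e:main}
holds for all $t>0$. If, in addition, $H(q,-p)=H(q,p)$ for all $(q,p)$, then
\begin{equation}\label{e:rev}
R(t)\leq\Bigl(\frac3{14}\Bigr)^3\frac{\rho^7}{(t\max|H|)^3}.
\end{equation}
\item[(ii)] Let $\bar H(\tau)$ be the mean of $H(\tau,\cdot)$ over
$\cB(0,\rho)$. Then
\[
R(t)\leq\Bigl(\frac3{8(n+1)}\Bigr)^3\rho^7\,
\Bigl|\int_0^t\bar H(\tau)\,d\tau\Bigr|^{-3}
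\]
whenever the integral is nonzero.
\item[(iii)] If $H$ is of class $C^\infty$ and $T$-periodic in $t$, then
either $\varphi(T,\cdot)$ is the identity or $R(t)=O(t^{-3})$ as
$t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The ball $D=\cB(0,\rho)$ is invariant, and $S_t=0$ on $\partial D$. So
Theorem~\ref{t:map} applies to $\varphi(t,\cdot)$ with $\sigma=\rho$ and
$\Delta=\max_D|S_t|$.

(i) A point $x\in D$ at which $|H|$ is maximal is an equilibrium, and
$S_t(x)=-tH(x)$. Thus $\Delta\geq t\max|H|$. As
$\varphi(t,\cdot)^{-1}=\varphi(-t,\cdot)$, we obtain \eqref{e:main}. If
$H\circ K=H$, then $\varphi(-t,x)=K\varphi(t,Kx)$, so $R(-t)=R(t)$.

(ii) Integration by parts gives
$\int_DL(\tau,x)\,dx=-(n+1)\int_DH(\tau,x)\,dx$. Since $\varphi(\tau,\cdot)$
preserves volume, the mean of $S_t$ over $D$ equals
$-(n+1)\int_0^t\bar H(\tau)\,d\tau$. Its modulus is at most $\Delta$.

(iii) If $\varphi(T,\cdot)$ is not the identity, let $x$ be the fixed point
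from Proposition~\ref{p:V}. It lies in $D$, and the integrand in \eqref{e:S}
is $T$-periodic. Hence $\Delta\geq|S_t(x)|=t|S_T(x)|/T+O(1)$.
\end{proof}

The same estimates of $\Delta$ may be inserted into Theorem~\ref{t:shape}.

\begin{corollary}
Let $n=1$, and let $H$ be as in Theorem~\ref{t:ode}(i), or as in (iii) with
$\varphi(T,\cdot)\neq\mathrm{id}$. There are constants $C$ and $t_0$ such
that for $t\geq t_0$, every compact convex set with nonempty interior and
diameter greater than $Ct^{-3}$ has a translate whose reachable set at time
$t$ is not convex.
\end{corollary}

Note that the bounds in (i) and (iii) hold at all large times, not only
along a sequence. Note also that $\max|H|$ is invariant under canonical
changes of coordinates, which thus affect \eqref{e:main} only through
$\rho$. We next show that \eqref{e:rev} and the second estimate in
\eqref{e:main} are sharp.

\begin{theorem}\label{t:sharp}
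For all $n\geq1$, $\rho>0$ and $\varepsilon\in(0,1)$ there is a nonzero
autonomous Hamiltonian $H$ of class $C^\infty$ that depends only on $\|x\|$,
vanishes for $\|x\|\geq\rho$, and satisfies, with $\gamma=0$,
\[
R(t)=R(-t)\geq(1-\varepsilon)\Bigl(\frac3{14}\Bigr)^3
\frac{\rho^7}{(t\max|H|)^3}
\]
for all sufficiently large $t$.
\end{theorem}

\begin{proof}
Let $\chi\colon\R\to[0,1]$ be smooth with compact support in $(0,\rho)$, and
set
\[
w(s)=\int_s^\rho\chi(u)u^{-2/3}\,du,\qquad H(x)=-\int_{\|x\|}^\rho sw(s)\,ds .
\]
Then $H$ is smooth, since $w$ is constant near $0$. We have
$\max|H|=\frac12\int_0^\rho\chi(u)u^{4/3}\,du$, so $\chi$ can be chosen such
that
\begin{equation}\label{e:chi}
(\max|H|)^3>(1-\varepsilon)(3/14)^3\rho^7 .
\end{equation}
As $\nabla H(x)=w(\|x\|)x$, the map $F=\varphi(t,\cdot)$ is
$F(x)=e^{\theta(x)J}x$ with $\theta(x)=tw(\|x\|)$. Suppressing the argument
$x$ of $\theta$, we obtain
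\begin{align*}
F'(x)h&=e^{\theta J}\bigl(h+(\theta'h)Jx\bigr),\\
F''(x)h^2&=e^{\theta J}\bigl(2(\theta'h)Jh+(\theta''h^2)Jx-(\theta'h)^2x\bigr).
\end{align*}
Since $\theta'Jx=0$, the inverse of $h\mapsto h+(\theta'h)Jx$ is
$u\mapsto u-(\theta'u)Jx$. Hence
\[
F'(x)^{-1}F''(x)h^2=(\theta'h)^2(\theta'x)Jx+O(t^2)
\]
as $t\to\infty$, uniformly in $x$ and in unit vectors $h$. The norm of the
first term is at most $t^3|w'(\|x\|)|^3\|x\|^2\leq t^3$.
Proposition~\ref{p:crit} gives $\liminf_{t\to\infty}t^3R(t)\geq1$, and the
claim follows from \eqref{e:chi} and $H\circ K=H$.
\end{proof}

Compact support can be replaced by a sign condition on the function $L$
from \eqref{e:S}.

\begin{corollary}\label{c:sign}
Let $\gamma=0$, let $H$ be autonomous with $H(0)=0$ and $\nabla H(0)=0$, and
let $D$ be a compact set with $0\in D$ and $\varphi(t,D)=D$ for all $t$.
Assume that $L\geq0$ on $\partial D$ or $L\leq0$ on $\partial D$, and that
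$L$ vanishes identically along no trajectory in $\partial D$. Then
$R(t,D)=O(t^{-3})$ as $t\to\infty$.
\end{corollary}

\begin{proof}
The set $\partial D$ is compact and invariant. Its relatively open subsets
on which $\int_{-k}^k|L(\varphi(\tau,x))|\,d\tau>0$ increase with $k$ and
cover it. So for some $k$, this integral is at least some $c>0$ throughout
$\partial D$. Hence $S_t$ has one sign on $\partial D$, and its modulus
there is at least $c\lfloor t/(2k)\rfloor$. As $S_t(0)=0$, the claim follows
from \eqref{e:one}.
\end{proof}

For instance, let $H(q,p)=\frac12\|p\|^2+V_2(q)+V_4(q)$, where $V_2$ is a
nonnegative quadratic form and $V_4$ is a positive definite quartic form.
Then $L=V_4$, and Corollary~\ref{c:sign} applies to $D=\{H\leq E\}$ for
every $E>0$. This covers coupled hardening Duffing oscillators, whether
their motion is regular or chaotic.

We finally show that neither the compact support nor the Hamiltonian
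structure can simply be dropped from Theorem~\ref{t:ode}.

\begin{example}
For $H(x)=\cos x_2$ on $\R^2$ we have $\varphi(t,x)=(x_1-t\sin x_2,x_2)$,
and Proposition~\ref{p:crit} gives $R(t)\geq1/t$ for $t>0$.
\end{example}

\begin{example}
Let $v(s)=\exp(-1/((s-1)(2-s)))$ for $1<s<2$ and $v(s)=0$ otherwise. The
vector field $f(x)=v(\|x\|)x/\|x\|$ on $\R^d$ is smooth and has compact
support. We claim that for every $\alpha>1$ there is $c>0$ with
$R(t)\geq ct^{-\alpha}$ for all $t\geq1$.

Let $\psi_\tau$ be the flow of $\dot s=v(s)$, and set $\psi=\psi_t$ and
$m(s)=\psi(s)/s$. Then $F=\varphi(t,\cdot)$ is given by $F(x)=m(\|x\|)x$. It
suffices to consider $x=se$ with $\|e\|=1$ and $1<s<2$. For $h=\lambda e+w$
with $w\perp e$, differentiation gives
\[
F'(x)^{-1}F''(x)h^2=\frac{\psi''\lambda^2+m'\|w\|^2}{\psi'}\,e
+\frac{2m'\lambda}m\,w .
\]
As $\frac12\leq m\leq2$ and $m'=(\psi'-m)/s$, the claim follows from
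Proposition~\ref{p:crit} once $\psi'$, $1/\psi'$ and $\psi''/\psi'$ are
shown to be $O(t^\alpha)$ uniformly in $s$. We have
\[
\psi_\tau'(s)=\frac{v(\psi_\tau(s))}{v(s)},\qquad
\frac{\psi''(s)}{\psi'(s)}=\frac{v'(\psi(s))-v'(s)}{v(s)}
=\int_0^tv''(\psi_\tau(s))\psi_\tau'(s)\,d\tau .
\]
There is $C_0$ with $|v'|\leq C_0v^{1/\alpha}$, so
$u(\tau)=v(\psi_\tau(s))^{-1/\alpha}$ satisfies $|\dot u|\leq C_0$. If
$u(0)\geq2C_0t$, then $\frac12\leq u(\tau)/u(0)\leq\frac32$ on $[0,t]$. In
this case $\psi_\tau'(s)$ and its reciprocal are bounded, and the integral
is $O(t)$. Otherwise $u\leq3C_0t$ on $[0,t]$, so $1/v(s)$ and $1/v(\psi(s))$
are $O(t^\alpha)$. The required bounds hold in both cases.
\end{example}

\section{Application}\label{s:appl}
We now turn to the example studied in \cite[Sec.~5]{R07}, the pendulum
\begin{equation}\label{e:pend}
\dot x_1=x_2,\qquad\dot x_2=-\omega^2\sin x_1-2\gamma x_2,
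\end{equation}
whose energy is $E(x)=\frac12x_2^2+\omega^2(1-\cos x_1)$. The bounds in
\cite{R07} are valid in the whole plane. One of them decays exponentially in
$t$, and the other is restricted to a quarter of the period of small
oscillations. Inside the potential well, the true order is as follows.

\begin{theorem}\label{t:pend}
Let $0\leq\gamma_0<\omega$ and $0<E_0<2\omega^2$, and set
$D=\{x:|x_1|<\pi,\ E(x)\leq E_0\}$. There are constants $c,C>0$, which
depend only on $\omega$, $\gamma_0$ and $E_0$, such that
\[
c\,(\gamma+1/t)^3\leq R(t,D)\leq C\,(\gamma+1/t)^3
\]
holds for \eqref{e:pend} whenever $0\leq\gamma\leq\gamma_0$ and $t\geq1$.
\end{theorem}

\begin{proof}
The positive constants $c$ and $C$ below may change from line to line and
depend only on $\omega$, $\gamma_0$ and $E_0$. Set $F=\varphi(t,\cdot)$ and
$N=(\gamma+1/t)^{-1}$. Then $N\geq(1+\gamma_0)^{-1}$ and
$N\leq\min\{t,1/\gamma\}\leq2N$, where $1/0=\infty$. Let $D_1$ be defined
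like $D$, with $E_0/2+\omega^2$ in place of $E_0$. This is a compact
neighborhood of $D$ that is star-shaped with respect to $0$, and
$c\|x\|^2\leq E(x)\leq C\|x\|^2$ on $D_1$. Both sets are positively
invariant, since $\dot E=-2\gamma x_2^2$.

\medskip\noindent
1.) We first study a map that approximates one oscillation. Define
\[
T(x)=\frac4{\sqrt{\omega^2-\gamma^2}}\int_0^{\pi/2}
\Bigl(1-\frac{E(x)}{2\omega^2}\sin^2\vartheta\Bigr)^{-1/2}d\vartheta,
\qquad P(x)=\varphi(T(x),x).
\]
Both maps are smooth in $(x,\gamma)$ near $D_1\times[0,\gamma_0]$, we have
$T\geq2\pi/\omega$, and $P(D_1)\subseteq D_1$. For $\gamma=0$, $T(x)$ is the
period of the oscillation through $x$, so $P=\mathrm{id}$. Hence
$\|P''\|\leq C\gamma$ on $D_1$. The linearization of \eqref{e:pend} at $0$
has the eigenvalues $-\gamma\pm2\pi i/T(0)$. Thus $P(0)=0$ and
$P'(0)=\mu\,\mathrm{id}$ with $\mu=e^{-\gamma T(0)}\geq c$, and
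\begin{equation}\label{e:P}
\|P'(x)\|\leq\mu(1+C\gamma\|x\|)\qquad(x\in D_1).
\end{equation}

The integral $\int_0^{2\pi/\omega}\varphi(\tau,x)_2^2\,d\tau$ is continuous
in $(x,\gamma)$ and positive for $x\in D_1\setminus\{0\}$. Up to
$O(\|x\|^3)$ it equals the corresponding integral for the linearized
equation, which is a positive definite quadratic form that depends
continuously on $\gamma$. So the integral is at least $cE(x)$ on $D_1$. This
gives $E(P(x))\leq e^{-c\gamma}E(x)$, and hence
$\gamma\sum_{j<k}\|P^j(x)\|\leq C$ for all $k$ and all $x\in D_1$, where
$P^j$ is the $j$th iterate.

By \eqref{e:P} and the chain rule, $\|(P^k)'\|\leq C\mu^k$ on $D_1$.
Integration along rays from $0$ gives $\|P^k\|\leq C\mu^k$. Finally,
\[
(P^k)''(x)h^2=\sum_{j<k}(P^{k-1-j})'(P^{j+1}(x))\,P''(P^j(x))
\bigl((P^j)'(x)h\bigr)^2
\]
has norm at most $C\mu^k\gamma\sum_{j<k}\mu^j\leq C\mu^k$ if $\|h\|=1$.
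Altogether,
\begin{equation}\label{e:Pk}
\|P^k\|+\|(P^k)'\|+\|(P^k)''\|\leq C\mu^k\qquad\text{on }D_1 .
\end{equation}

\medskip\noindent
2.) We claim that on $D_1$,
\begin{equation}\label{e:F}
\|F\|\leq Ce^{-\gamma t},\qquad\|F'\|\leq CNe^{-\gamma t},\qquad
\|F''\|\leq CN^2e^{-\gamma t}.
\end{equation}
Set $\tau_k=\sum_{j<k}T\circ P^j$. Given $x\in D_1$, choose $k\geq0$ with
$\tau_k(x)\leq t<\tau_{k+1}(x)$. Then $k\leq Ct$, so
$\sum_{j<k}\mu^j\leq C\min\{t,1/\gamma\}\leq CN$. By \eqref{e:Pk},
\begin{equation}\label{e:tau}
|\tau_k(x)-kT(0)|+\|\tau_k'(x)\|+\|\tau_k''(x)\|\leq CN .
\end{equation}
As $\gamma N\leq1$, this implies $\mu^k\leq Ce^{-\gamma t}$. For $z$ near
$x$ we have
\[
F(z)=\varphi\bigl(t-\tau_k(z),P^k(z)\bigr).
\]
At $z=x$, the first argument lies in $[0,C]$, so the derivatives of
$\varphi$ up to order three are bounded there. Since $\varphi(\cdot,0)=0$,
the values of $\varphi$, $D_1\varphi$ and $D_1^2\varphi$ are even bounded by
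$C\|P^k(x)\|$. Thus, in the chain rule for $F'(x)$ and $F''(x)$, every term
contains a factor bounded by $C\mu^k$. It also contains at most one,
respectively two, derivatives of $\tau_k$ as factors. Now \eqref{e:F}
follows from \eqref{e:Pk}, \eqref{e:tau} and $N\geq c$.

\medskip\noindent
3.) By Liouville's formula, $\det F'=e^{-2\gamma t}$. As $F'$ is a
$2\times2$ matrix, $\|(F')^{-1}\|=e^{2\gamma t}\|F'\|$. So \eqref{e:F} gives
$\|(F')^{-1}F''\|\leq CN^3$ on $D_1$. For sufficiently small $c$, every ball
of radius at most $cN^{-3}$ that meets $D$ lies in $D_1$, and its image is
convex by Proposition~\ref{p:crit}. This proves the lower bound.

\medskip\noindent
4.) Equation \eqref{e:pend} is of the form \eqref{e:ode} with
$H(x)=E(x)+\gamma x_1x_2$. Here $L(x)=-W(x_1)$, where
\[
W(q)=\omega^2\bigl(1-\cos q-\tfrac12q\sin q\bigr)
=\omega^2\sin q\,\bigl(\tan\tfrac q2-\tfrac q2\bigr)
\]
is positive for $0<|q|<\pi$. By compactness,
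$\int_0^1W(\varphi(\tau,x)_1)\,d\tau\geq c$ for all $\gamma\in[0,\gamma_0]$
and all $x\in D$ with $E(x)\geq e^{-4}E_0$. Since $\dot E\geq-4\gamma E$, a
solution that starts on $\partial D$ has energy at least $e^{-4}E_0$ on
$[0,N]$. There are at least $\max\{1,\lfloor N\rfloor\}\geq N/2$ integers
$j$ with $0\leq j\leq N$ and $j+1\leq t$. Summing over the intervals
$[j,j+1]$, we obtain $S_t\leq-cN$ on $\partial D$, whereas $S_t(0)=0$. So
the excess of $S_t$ on $D$ is at least $cN$. By \eqref{e:F}, we may apply
\eqref{e:one} to $e^{\gamma t}F$ with $\rho,\sigma\leq C$, which gives
$R(t,D)\leq CN^{-3}$.
\end{proof}

In particular, for $0<\gamma\leq\gamma_0$, the largest radius that is
admissible on $D$ for all $t\geq1$ simultaneously is of exact order
$\gamma^3$. For $\gamma=0$, the exponential bound of \cite{R07} can be
improved on $D$ to the order $t^{-3}$, and no further.

\section{Conclusions}
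We have shown that a symplectic map with a large excess of action maps some
small ball onto a nonconvex set. For compactly supported Hamiltonian
systems, autonomous or smooth and periodic, this limits every sufficient
condition of the type \eqref{e:R} to radii of order $t^{-3}$, apart from the
trivial cases. For autonomous systems the constant $(3/14)^3$ is optimal if
the Hamiltonian is even in the momenta or both directions of time are
considered. For general autonomous Hamiltonians and forward time only, the
optimal constant lies between $(3/14)^3$ and $(3/8)^3$, and we have not
determined it. We have also not decided whether the result on initial sets
of arbitrary convex shape extends beyond the plane.

\begin{thebibliography}{99}
\bibitem{R07} G.~Rei\ss ig. Convexity of reachable sets of nonlinear
ordinary differential equations. \emph{Autom. Remote Control},
68(9):1527--1543, 2007. arXiv:1211.6080.
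\bibitem{R11} G.~Rei\ss ig. Computing abstractions of nonlinear systems.
\emph{IEEE Trans. Automat. Control}, 56:2583--2598, 2011. arXiv:0910.2187.
\bibitem{WR14} A.~Weber and G.~Reissig. Classical and strong convexity of
sublevel sets and application to attainable sets of nonlinear systems.
\emph{SIAM J. Control Optim.}, 52:2857--2876, 2014. arXiv:1311.4989.
\bibitem{ZG94} G.~Zampieri and G.~Gorni. Local homeo- and diffeomorphisms:
invertibility and convex image. \emph{Bull. Austral. Math. Soc.},
49:377--398, 1994.
\bibitem{P01} B.~T. Polyak. Convexity of nonlinear image of a small ball
with applications to optimization. \emph{Set-Valued Anal.}, 9:159--168, 2001.
\bibitem{BBPP12} I.~Banakh, T.~Banakh, A.~Plichko, and A.~Prykarpatsky. On
local convexity of nonlinear mappings between Banach spaces.
arXiv:1205.3412, 2012.
\bibitem{U13} A.~Uderzo. On the Polyak convexity principle and its
application to variational analysis. arXiv:1303.7443, 2013.
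\bibitem{I20} G.~E. Ivanov. Nonlinear images of sets. I: Strong and weak
convexity. \emph{J. Convex Anal.}, 27:361--380, 2020.
\bibitem{Po02} L.~Polterovich. Growth of maps, distortion in groups and
symplectic geometry. \emph{Invent. Math.}, 150:655--686, 2002.
arXiv:math/0111050.
\bibitem{FS07} U.~Frauenfelder and F.~Schlenk. Hamiltonian dynamics on
convex symplectic manifolds. \emph{Israel J. Math.}, 159:1--56, 2007.
arXiv:math/0303282.
\bibitem{MM10} V.~Martino and A.~Montanari. On the characteristic direction
of real hypersurfaces in $\mathbb{C}^{n+1}$ and a symmetry result.
\emph{Adv. Geom.}, 10:371--377, 2010.
\bibitem{ST94} G.~Sapiro and A.~Tannenbaum. On affine plane curve evolution.
\emph{J. Funct. Anal.}, 119:79--120, 1994.
\bibitem{V92} C.~Viterbo. Symplectic topology as the geometry of generating
functions. \emph{Math. Ann.}, 292:685--710, 1992.
\end{thebibliography}
\end{document}
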